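# How many hidden spins are missing data worth? A square-root threshold for inference of the Kinetic Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much missing data the inverse Kinetic Ising problem can tolerate when the only assumption on the network is a polynomial bound on its couplings and fields. Each of $N$ spins is observed independently with probability $p\ge 1/2$ at each step of one trajectory. The error is the average Kullback-Leibler divergence per spin between true and inferred transition probabilities. For rows of $\ell_1$ norm at most $N^3$ and a fixed small error, we prove that a polynomially long record suffices for every network if and only if $N(1-p)^2=O(\log N)$. Of order $\sqrt{N\log N}$ spins may therefore be missing at each step, although complete configurations become superpolynomially rare beyond order $\log N$. Below the threshold the exact Maximum Likelihood estimator succeeds with no mixing assumption; we do not address its computational cost. Above it we construct stationary networks that keep a bit in their missing values and use it to disguise their dynamics. For heterogeneous $p_i\ge1/2$ we give upper and lower bounds. When the nonzero $1-p_i$ are comparable, these locate the threshold at $\sum_i(1-p_i)^2\asymp\log N$.

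## I. INTRODUCTION

The Kinetic Ising Model [1] describes binary units that respond to a weighted sum of their previous states, and its inverse problem is a standard way to extract directed interactions from neural and financial time series. Two kinds of incomplete data have been studied for it. Dunn and Roudi [2] consider hidden spins, which are never observed. Campajola, Lillo and Tantari [3] let spin $i$ be observed with probability $p_i$ at each step, and interpolate between hidden spins and equal $p_i$. On random couplings, and for the same amount of data, their Mean Field algorithm works much better at the homogeneous end.

This comparison raises the question of an exchange rate between the two kinds of missing data. A network with hidden spins can keep part of its state out of sight indefinitely. When the missing entries move at random, the network cannot know where they will fall. Can it still hide anything, and how many missing entries does it need?

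Existing guarantees require small couplings or very few missing entries. Keeping only complete transitions has polynomial cost only while $O(\log N)$ spins are missing per step on average. Mark, Raskutti and Willett [4] treat the related problem of unrecorded events, for rows in the unit $\ell_1$ ball. Goel, Kane and Klivans [5] learn equilibrium Ising models with missing entries, at a cost exponential in the $\ell_1$ norm of the rows. The closest work is by Ray Choudhury, Verchand, Samworth and Pananjady [6], who find minimax rates for logistic regression with missing covariates of unknown law. Their lower bound conceals a change of parameter by means of a Boolean function. In a regression one is free to design the law of the covariates. Here the network must generate that law itself, with spins that are exposed to the same observer.

We find that this constraint produces a threshold. With equal probabilities, the missing data are worth $N(1-p)^2$ hidden spins, far fewer than the $N(1-p)$ entries actually missing. This number bounds the information that the missing entries can pass from one step to the next. It also decides whether all networks with polynomially bounded parameters can be inferred from polynomially long records.

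The proofs use several ideas from other fields. The upper bound combines the Soft-Bayes predictor [7] with analytic continuation in the erasure probability, a technique from population recovery [8, 9]. The lower bound follows the theory of private circuits [10], including the reduction from noisy to exact leakage [11] and the graphical analysis of refreshed shares [12]. The new ingredients are an inequality for erased mixtures of product measures, and a way of running a masked computation on Ising spins of which almost all are observed.

Section II defines the problem and gives the upper bound. Section III builds the networks that hide and combines the two bounds for several observation patterns. Section IV concludes, and the Appendices contain the longer proofs.

## II. THE INVERSE PROBLEM WITH FEW MISSING VALUES

The configuration $y(t)\in\{-1,1\}^N$, with $N\ge2$, evolves according to

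$$
p_\theta[y'\mid y]=\prod_{i=1}^N\frac{e^{y_i'g_i(y)}}{2\cosh g_i(y)},\qquad g_i(y)=h_i+\sum_jJ_{ij}y_j .
$$

For $W\ge1$, let $\Theta_W$ be the set of parameters $\theta=(J,h)$ with $|h_i|+\sum_j|J_{ij}|\le W$ for all $i$. Each $y_i(t)$ is missing with probability $\epsilon_i=1-p_i$, independently of everything else. We write $s(t)$ for the observed values together with their positions, and $\sigma(t)$ for the missing values. The *record* is $s=(s(0),\dots,s(T-1))$.

Large couplings cannot in general be estimated entry by entry even from complete data, since doubling one may change the dynamics by an exponentially small amount. We therefore measure the error on the transition probabilities, along the complete trajectory:

$$
\mathcal R(\hat\theta)=\frac1{NT}\sum_{t=0}^{T-1}\mathrm{KL}\big(p_\theta[\,\cdot\mid y(t)]\;\big\|\;p_{\hat\theta}[\,\cdot\mid y(t)]\big).
$$

Let $T^*(\eta)$ be the least length with the following property. For every $T\ge T^*(\eta)$, some estimator with values in $\Theta_W$ has $\mathcal R\le\eta$ with probability at least $2/3$, for all $\theta\in\Theta_W$ and all initial laws.

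The observation pattern enters through

$$
k=\sum_i\epsilon_i,\qquad \kappa_2=\sum_i\epsilon_i^2,\qquad 
\kappa=\max\Big\{\sum_ia_i\epsilon_i:\ 0\le a_i\le1,\ \sum_ia_i\le k\Big\}.
$$

Thus $k$ is the mean number of missing spins, and $\kappa$ is the sum of the $k$ largest $\epsilon_i$, interpolated when $k$ is not an integer. We have

$$
\kappa_2\le\kappa\le k\max_i\epsilon_i. \tag{1}
$$

For equal probabilities $\kappa=\kappa_2=N(1-p)^2$. In the setting of [2], both equal the number of hidden spins. Throughout, $c$ and $C$ are positive absolute constants, $\|\cdot\|$ is the $\ell_1$ norm, and logarithms are natural.

The meaning of $\kappa$ is given by a short entropy calculation.

**Proposition 1.** *For every model and every initial law,*

$$
I\big(\sigma(t);\sigma(t+1)\mid s(t),s(t+1)\big)\le\kappa\log2 .
$$

*For the stationary model with $J=\beta\mathbb I$ and $h=0$, the left side tends to $\kappa_2\log2$ as $\beta\to\infty$.*

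*Proof.* Write $y'=y(t+1)$ and $b_i=I(\sigma(t);y_i'\mid y'_{<i},s(t))$. Then $0\le b_i\le\log2$ and $\sum_ib_i\le k\log2$. The $y_i'$ are independent given $y(t)$. So if $A$ is the set missing at time $t+1$, the information equals

$$
\sum_{i\in A}\Big[H\big(y_i'\mid y'_{<i},y'_{A^c},s(t)\big)-H\big(y_i'\mid y(t)\big)\Big]\le\sum_{i\in A}b_i .
$$

Averaging over $A$ gives $\sum_i\epsilon_ib_i\le\kappa\log 2$. In the diagonal model, each spin missing at both times contributes one bit in the limit. ∎

To estimate parameters we need a multiplicative counterpart of this bound. Given the observed past, $y(t)$ has a mixture of product laws, with one component for each value of $\sigma(t-1)$. Erasures cannot make two such mixtures much harder to distinguish.

**Lemma 1.** *Let $\nu=\sum_{a=1}^Kc_a\nu_a$, where the $\nu_a$ are strictly positive product probability measures on $\{-1,1\}^N$ and $\sum_a|c_a|\le2$. Let $\mathsf E$ erase the coordinates independently, with probabilities at most $\tau\le1/192$. Then*

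$$
\|\nu\|^2\le2K^{192\tau}\,\|\mathsf E\nu\| .
$$

The proof is in Appendix A. The bound does not depend on $N$. With $K\approx2^k$ and $\tau=1-p$, the loss is exponential in $k\tau=N(1-p)^2$.

Now take two models $\theta,\theta'\in\Theta_W$, with fields $g_i$ and $g_i'$. The symmetrized divergence per spin between their transitions is

$$
\mathcal D(y)=\frac1N\sum_i\big(g_i(y)-g_i'(y)\big)\big(\tanh g_i(y)-\tanh g_i'(y)\big)\in[0,4W].
$$

This is the nonnegative quantity that underlies Chow's theorem on threshold functions [13].

**Proposition 2.** *Assume $p_i\ge1/2$ for all $i$. Let $P$ and $Q$ be the laws of records of length $\ell\ge3$ under $\theta$ and $\theta'$, with arbitrary initial laws. Then*

$$
\frac1\ell\sum_{t=0}^{\ell-1}\mathbb E_P\,\mathcal D(y(t))\le23\,We^{288\kappa}\Big(\frac{\mathrm{KL}(P\|Q)}{\ell}\Big)^{1/4}+\frac{8W}\ell .
$$

*Proof.* We may assume that the divergence is finite. We first choose a set $U$ of spins and a number $\tau\le1/192$ such that

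$$
\epsilon_i\le\tau\ \ (i\notin U),\qquad \tau k\le\kappa,\qquad\sum_{i\in U}\epsilon_i\le192\kappa. \tag{2}
$$

If $k\le192\kappa$, take all spins and $\tau=0$. Otherwise take $\tau=\kappa/k$ and $U=\{i:\epsilon_i>\tau\}$. Then $|U|<k$, since otherwise $a_i=k/|U|$ on $U$ would contradict the definition of $\kappa$. Hence $\sum_{i\in U}\epsilon_i\le\kappa$.

For $1\le t\le\ell-2$, condition on $s(0),\dots,s(t-1)$, and write $\mathbb E^t$ for conditional expectations. Let $\delta_t\le2$ be the $\ell_1$ distance between the two conditional laws of $(s(t),s(t+1))$. Pinsker's inequality and the chain rule, applied separately to even and odd $t$, give

$$
\sum_t\mathbb E_P\delta_t^2\le4\,\mathrm{KL}(P\|Q). \tag{3}
$$

Put $\Delta_i=g_i-g_i'$. In each model the mean of $y_i(t+1)$ given $y(t)$ is the hyperbolic tangent of its field. Therefore

$$
\mathbb E^t_P\,\mathcal D(y(t))=\frac1N\sum_i(\mathbb E^t_P-\mathbb E^t_Q)\Big[\Delta_i(y(t))\,y_i(t+1)-\Delta_i(y(t))\tanh g_i'(y(t))\Big].
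$$

The first product is a combination of terms $y_j(t)y_i(t+1)$ and $y_i(t+1)$, with total weight at most $2W$. Each term has an unbiased estimate from $(s(t),s(t+1))$ that is bounded by $4$. The second product is a function of $y(t)$ bounded by $2W$. Hence

$$
\mathbb E^t_P\,\mathcal D(y(t))\le8W\delta_t+2W\|\nu\|,
$$

where $\nu$ is the difference of the two conditional laws of $y(t)$.

If $k_t$ spins are missing at time $t-1$, then $\nu$ is a combination of $2^{k_t+1}$ product measures. All spins of $U$ are observed at time $t$ with probability at least $e^{-384\kappa}$. Restricting to that event and applying Lemma 1 with $\alpha=192\tau\le1$ gives

$$
\|\nu\|^2\le4\cdot2^{\alpha k_t}e^{384\kappa}\delta_t .
$$

By (2), $\mathbb E\,2^{\alpha k_t}\le e^{\alpha k}\le e^{192\kappa}$. The Cauchy-Schwarz inequality now gives

$$
\mathbb E_P\mathcal D(y(t))\le16We^{288\kappa}(\mathbb E_P\delta_t^2)^{1/4}.
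$$

Average over $t$ using concavity and (3), and bound each of the two end terms by $4W$. ∎

Let $L_\theta(s)$ be the probability of the record when $y(0)$ is uniform. Up to a factor independent of $\theta$, this is the likelihood defined in [3], before any Mean Field approximation.

**Theorem 1.** *Assume $p_i\ge1/2$ for all $i$ and $T\ge27$, and let $\hat\theta$ maximize $L_\theta(s)$ over $\Theta_W$. For every $\theta\in\Theta_W$ and every initial law, with probability at least $0.9$,*

$$
\mathcal R(\hat\theta)\le CWe^{288\kappa}\,\xi^{1/4},\qquad \xi=\frac{N^2W\sqrt{\log(NWT)}}{T^{1/3}} .
$$

*In particular $T^*(\eta)\le e^{C\kappa}(NW/\eta)^C$ for $\eta\le1$.*

Appendix B derives this from Proposition 2.

## III. WORST-CASE NETWORKS

We now show that above the threshold a network can behave as if it had hidden spins. It stores one bit as the parity of $n$ shares and uses that bit to offset a change in its parameters.

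The network checks its own parity by means of a *witness* with parameters $(n,d,S,\gamma)$. This is a nonnegative multilinear polynomial $\rho_0$ on $\{0,1\}^n$ such that:

- its degree is at most $d\ge1$;
- its coefficients are integers whose absolute values sum to at most $S$;
- it vanishes on a fraction $\gamma$ of the even strings and on no odd string.

Then $\rho_1(x)=\rho_0(1-x_1,x_2,\dots,x_n)$ plays the same role for odd strings.

**Theorem 2.** *There is a constant $C_0$ such that the following holds for large $N$. Suppose that a witness satisfies*

$$
n\le S\le N^{1/100},\qquad d\le10^{-3}\log N,\qquad \frac1N\le\gamma\le\frac12,\qquad\kappa_2\ge C_0S\log N .
$$

*Then there are models $\theta_0,\theta_1\in\Theta_{N^3}$ such that, when they are started from their stationary laws and $N^{10}\le T\le N^{n/(200d)}$:*

*(i) the laws of their records are at total variation distance $o(1)$;*

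*(ii) under one of the two models, any given estimator with values in $\Theta_{N^3}$ has $\mathcal R\ge\gamma/64$ with probability at least $1/2-o(1)$.*

*The $o(1)$ terms are uniform in the witness, the $p_i$ and $T$.*

We may assume $n\ge2000d$, since otherwise the range of $T$ is empty. We describe the models here and analyze them in Appendix C.

### A. Construction

We identify each spin with the bit $(1+y_i)/2$ and use five kinds of components.

A **coin** is a spin with zero field.

A **gate** tests a condition $v\ge0$, where $v$ is an affine function of the previous configuration with values in $q^{-1}\mathbb Z$ for some integer $q\ge1$. Its field is $N(2qv+1)$, so it errs with probability at most $e^{-2N}$.

A **pad** is a set of coins $z_j$, each paired with a gate that copies it, together with weights $w_j\in\{1,\dots,R\}$, where $R=\lfloor N^{1/8}\rfloor$. Its value is

$$
M(t)=\sum_jw_jz_j(t)-\Big\lfloor\tfrac12\sum_jw_j\Big\rfloor .
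$$

This value can be read from the coins at time $t$, and from the copies at time $t+1$. We call $z_j(t)$ *concealed* if both the coin and its copy are missing. The probability $q_j$ of this event is a product of two $\epsilon_i$, which is the origin of $\kappa_2$. The *visible part* $V(t)$ consists of the pad's pattern of missing entries and the values of the unconcealed coins.

**Lemma 2.** *Let $N$ be large and $\sum_jq_j\ge2\lceil\log N\rceil$. The weights can be chosen so that the conditional law $f_V$ of $M$ given $V$ satisfies*

$$
\mathbb E\,\|f_V-f_V(\cdot-1)\|\le\delta:=N^{-1/20}.
$$

A **register** has an affine input $v$, a range $\Lambda$, and some pads with total value $M$. It consists of the gates

$$
u_l(t+1)=\mathbf 1\{v(t)+M(t)\ge l\},\qquad-\Lambda<l\le\Lambda .
$$

Its *content* at time $t+1$ is $\sum_lu_l(t+1)-\Lambda-M(t)$, with $M(t)$ read from the copies. The content is an integer-valued affine function of $y(t+1)$, so other gates can use it. If no gate errs, it equals

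$$
\mathrm{clip}_\Lambda(\lfloor v\rfloor+M)-M, \tag{4}
$$

where $\mathrm{clip}_\Lambda$ is the projection onto $[-\Lambda,\Lambda]$. Without overflow this is $\lfloor v\rfloor$, while the gates display only $\lfloor v\rfloor+M$.

A **bit source** has one pad and the gates $u_l(t+1)=\mathbf 1\{M(t)/2\ge l\}$ for $-\Lambda<l\le\Lambda$. Its content is $M(t)-2(\sum_lu_l(t+1)-\Lambda)$. Without errors or overflow this is $M(t)\bmod2$.

Put $\Lambda_0=\lceil N^{3/4}\rceil$. All ranges are $10\Lambda_0$ unless stated otherwise, and the index $i$ of a share is taken modulo $n$.

> **The model $\theta_\omega$, for $\omega\in\{0,1\}$**
>
> 1. There are $n$ bit sources with contents $r_i$, and one coin $b$.
> 2. For each $i$ there are two registers, with contents $a_i$ and $c_i$. The *share* is $x_i=a_i-2c_i$. The two inputs are $v_i$ and $v_i/2$, where $v_i=x_i+r_i+r_{i-1}+\mathbf 1\{i=1\}\,e$ and $e$ is the gate in item 5. The register $a_i$ has range $20\Lambda_0$.
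> 3. Let $F(x,b)=b\rho_0(x)-(1-b)\rho_1(x)$. Each nonconstant monomial of $\rho_0$, $\rho_1$ or $F$ has a register, whose input is the average of its variables. On bits, the integer part of this average is the monomial.
> 4. A register with content $\varphi$ has input $F$, written as an affine function of the contents in item 3.
> 5. An *alarm* gate $e$ tests $\rho_{1-\omega}\le0$, written in the same way.
> 6. There are $\lceil N/4\rceil$ *output* gates, which test $\varphi\ge\omega$.
>
> All remaining spins are coins.

When it works as intended, the network obeys

$$
\begin{aligned}
x_i(t+1)&=x_i(t)\oplus r_i(t)\oplus r_{i-1}(t)\oplus\mathbf 1\{i=1\}\,e(t),\\
e(t+2)&=\mathbf 1\{\rho_{1-\omega}(x(t))=0\},\qquad\varphi(t+2)=F(x(t),b(t)).
\end{aligned} \tag{5}
$$

The alarm flips the parity of $x$ until it equals $\omega$, and then stays silent. With parity $0$ we have $\rho_1\ge1$, so $F\ge0$ exactly when $b=1$. With parity $1$ we have $\rho_0\ge1$, so $F\ge1$ exactly when $b=1$. In both models the outputs therefore reproduce $b$ with a delay of three steps. Yet the two models respond in opposite ways whenever $\varphi=0$.

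It remains to allocate the pads. With the alarm silent, the integer part of each register's input is a constant plus a signed sum of bits, which we call its *payloads*:

- $x_i$, $r_i$ and $r_{i-1}$ for $a_i$;
- $\lfloor v_i/2\rfloor$ for $c_i$;
- the monomial itself in item 3;
- the monomials of $F$, with multiplicity, for $\varphi$.

The payload of a bit source is the bit it produces. Each payload gets its own pad. There are at most $16S$ payloads per step, and each depends on $b$ and on at most $3d$ of the variables $x_i,r_i$.

Order the spins by decreasing $\epsilon$, and pair spin $2j-1$ with spin $2j$ for $j\le N/4$. Then

$$
\sum_jq_j\ge\sum_{j\le N/4}\epsilon_{2j}^2\ge\tfrac12\big(\kappa_2/3-1\big).
$$

Since $q_j\le1$, for large enough $C_0$ these pairs can be divided into $16S$ pads satisfying Lemma 2. The pads use at most $N/2$ spins, and the registers and sources use $O(S\Lambda_0)=o(N)$ more. Each content has coefficient norm $O(N^{9/8})$, so each row has norm $O(NdSN^{9/8})\le N^3$.

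In the remaining subsections $W=N^3$, all $p_i\ge1/2$, and $|x|=\sum_ix_i$.

### B. Homogeneous $p_i$

**Corollary 1.** *Let $1/N\le\eta\le1/200$. If $\kappa=O(\log N)$, then $T^*(\eta)$ is bounded by a polynomial in $N$. If $\kappa_2/\log N$ is unbounded, it is not. In particular, for $p_i=p$, it is polynomially bounded if and only if*

$$
N(1-p)^2=O(\log N).
$$

*Proof.* The first claim is Theorem 1. For the second, fix a large integer $m$, put $n=16m^2$, and take the multilinear form of

$$
\rho_0(x)=\prod_{j=0}^{m-1}\big(|x|-n/2-2j\big)^2 .
$$

This is a witness with $d=2m$ and $S=(2n)^{2m}$. Its zeros are the even values of $|x|$ in an interval that starts at the mean and has the length of one standard deviation. By the local central limit theorem, $\gamma\to0.341\ldots$ as $m\to\infty$. For large $m$ we thus have $\gamma\le1/2$ and $\gamma/64>1/200$. Theorem 2 gives $T^*(\eta)>\lfloor N^{m/25}\rfloor$ for infinitely many $N$, and $m$ is arbitrary. ∎

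### C. Heterogeneous $p_i$

Suppose that the nonzero $\epsilon_i$ are within a constant factor of each other. Then $\kappa\asymp\kappa_2$ by (1), and the criterion becomes

$$
\sum_i(1-p_i)^2=O(\log N).
$$

At a fixed mean observation rate, this sum grows with the variance of the $p_i$. This gives a worst-case counterpart of the numerical finding of [3] that heterogeneity degrades the inference.

The effect can be large. Suppose that on average $k$ entries are missing per step, with $\log N\ll k\le\sqrt{N\log N}$. If they are spread evenly, every network in $\Theta_W$ can be inferred from a polynomially long record. If they fall on $2k$ spins, each observed half of the time, this is impossible.

### D. Record length above the threshold

**Corollary 2.** *Let $N$ be large, $N^{-1}\le\eta\le N^{-1/100}$ and $\kappa_2\ge C\log N$. Then*

$$
\log T^*(\eta)\ge c\min\{\kappa_2,\log^2N\}
\quad\text{and}\quad
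\log T^*(\eta)\ge c\min\big\{\sqrt{\kappa_2\log N},\,N^{1/200}\big\}.
$$

*Proof.* For the first bound take $\rho_0=|x|$, which has $d=1$, $S=n$ and $\gamma=2^{1-n}$. Choose $n$ to be a small multiple of $\min\{\kappa_2/\log N,\log N\}$.

For the second take $\rho_0=(|x|-n/2)^2$ with $n$ divisible by $4$, which has $d=2$, $S=3n^2$ and $\gamma\asymp n^{-1/2}$. Choose $n$ to be a small multiple of $\min\{\sqrt{\kappa_2/\log N},N^{1/200}\}$.

In both cases $\gamma/64>\eta$, and $n\ge2000d$ if $C$ is large. Theorem 2 then applies. ∎

At these accuracies and for equal probabilities, Theorem 1 and Corollary 2 give

$$
T^*(\eta)=e^{\Theta(N(1-p)^2)}\qquad\text{when }C\log N\le N(1-p)^2\le\log^2N .
$$

For any fixed $p<1$, for instance with one entry in a hundred missing, they give $T^*(\eta)\ge\exp(cN^{1/200})$. Complete data require only a polynomial length.

## IV. CONCLUSIONS

Information passes unseen through a Kinetic Ising Model only by going from missing entries at one step to missing entries at the next. For equal observation probabilities, this channel carries at most $N(1-p)^2$ bits. For rows bounded by $N^3$, we have shown that a polynomially long record suffices for all networks exactly when this capacity is $O(\log N)$.

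The result is asymptotic and concerns the worst case, and its constants are far from optimal. The networks of Section III have large, carefully arranged couplings, so they do not conflict with the good performance reported in [3] on random ones.

Three questions remain open. For profiles whose missing probabilities span many scales, $\kappa$ can be much larger than $\kappa_2$, and our bounds need not meet. Beyond $N(1-p)^2\approx\log^2N$ we have not determined the growth rate of $T^*$. Finally, we do not know whether an efficient algorithm succeeds throughout the region where the exact Maximum Likelihood estimator does.

## APPENDIX A: ERASED MIXTURES OF PRODUCT MEASURES

We prove Lemma 1. The case $\tau=0$ is immediate, so let $\tau>0$ and $\alpha=192\tau\le1$.

Write $\nu_{a,i}$ for the marginals of $\nu_a$. Given $x\in\{-1,1\}^N$, define weights and predictions recursively by $\pi_a^1=1/K$ and

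$$
f_i=\sum_a\pi_a^i\,\nu_{a,i},\qquad \pi_a^{i+1}=\pi_a^i\,\frac{f_i(x_i)+\nu_{a,i}(x_i)}{2f_i(x_i)} .
$$

This is the update of [7] with rate $1/2$. The weights always sum to one, and $f_i$ is a probability law that depends only on $x_{<i}$. For complex $w$ define

$$
\nu_a^w(x)=\prod_i\big[(1-w)\nu_{a,i}(x_i)+wf_i(x_i)\big],\qquad\nu^w=\sum_ac_a\nu_a^w .
$$

*Real $w$.* Let $\tau\le w\le1$. Starting from the output of $\mathsf E$, erase further so that every coordinate is erased with probability $w$. Then fill in the erased coordinates in increasing order, drawing each from $f_i$ computed on the already completed coordinates. Since $\nu_a$ is a product measure, this Markov kernel sends $\mathsf E\nu_a$ to $\nu_a^w$. The kernel does not depend on $a$, so

$$
\|\nu^w\|\le\|\mathsf E\nu\|. \tag{A1}
$$

*Complex $w$.* Let $|w|\le6\tau\le1/32$ and fix $a$. Define the following functions of $x_i$:

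$$
\mu_i=\frac{f_i+\nu_{a,i}}2,\qquad u_i=\frac{f_i-\nu_{a,i}}{f_i+\nu_{a,i}},\qquad A_i=1-u_i+2wu_i .
$$

The $i$-th factor of $\nu_a^w$ is $\mu_iA_i$. Moreover $|u_i|\le1$, $\sum_{x_i}\mu_i=1$ and $\sum_{x_i}\mu_iu_i=0$. The inequality $\pi_a^{N+1}\le1$ reads

$$
K\prod_i(1+u_i)\ge1. \tag{A2}
$$

Dropping the index $i$, we claim that $|A|\le\mathrm{Re}\,A+8|w|u^2$. If $u\le1/2$, then $\mathrm{Re}\,A\ge1/4$, and

$$
|A|-\mathrm{Re}\,A\le\frac{(\mathrm{Im}\,A)^2}{2\,\mathrm{Re}\,A}\le8|w|^2u^2 .
$$

If $u>1/2$, then $|A|-\mathrm{Re}\,A\le4|w|u\le8|w|u^2$. This proves the claim. Since $(1+u)^\alpha\le1+\alpha u\le2$, it follows that

$$
\sum_{x_i}\mu|A|(1+u)^\alpha\le1-\big[\alpha(1-2\,\mathrm{Re}\,w)-16|w|\big]\sum_{x_i}\mu u^2\le1 .
$$

Multiply $|\nu_a^w(x)|$ by the $\alpha$-th power of the left side of (A2), and sum over $x_N,\dots,x_1$ in this order. We obtain $\|\nu_a^w\|\le K^\alpha$.

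*Continuation to $w=0$.* We use the two-constants theorem for a slit disc [14]. Suppose that an analytic function is bounded by $B$ on a closed disc centred at $0$. Suppose also that it is bounded by $B'\le B$ on a radial slit running from relative radius $r$ to the boundary. Then its modulus at $0$ is at most $B'^{\chi}B^{1-\chi}$, where

$$
\chi=\frac2\pi\arcsin\frac{1-r}{1+r}.
$$

Apply this to the polynomial $\Phi(w)=\sum_x\mathrm{sign}(\nu(x))\,\nu^w(x)$ on the disc $|w|\le6\tau$, with slit $[\tau,6\tau]$. We may take $B=2K^\alpha$ and, by (A1), $B'=\|\mathsf E\nu\|$. Here $r=1/6$, so $\chi>1/2$. Since $\Phi(0)=\|\nu\|$, the lemma follows. ∎

## APPENDIX B: THE MAXIMUM LIKELIHOOD ESTIMATOR

We prove Theorem 1. We may assume $\xi\le1$, because $\mathcal R\le4W$.

Let $\ell=\lfloor T^{1/3}\rfloor$. Divide the record into $B\le T/\ell$ consecutive blocks $s_b$, with lengths between $\ell$ and $2\ell$. For $\theta'\in\Theta_W$ put

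$$
X_b(\theta')=\log\frac{L_\theta(s_b)}{L_{\theta'}(s_b)},\qquad Y_b(\theta')=\sum_{t\in b}\mathcal D(y(t)).
$$

The logarithm of a single-spin transition probability is $2$-Lipschitz in the field. Hence $|X_b|\le8NW\ell$, and also $0\le Y_b\le8W\ell$.

Every initial law is at most $2^N$ times the uniform law. So the true law $P$ of the record satisfies

$$
P(s)\le2^NL_\theta(s)\le2^NL_{\hat\theta}(s)\le2^{N(B+1)}\prod_bL_{\hat\theta}(s_b).
$$

The product $\prod_bL_\theta(s_b)$ is itself a probability law on records. By Markov's inequality, it is at most $30P(s)$ with probability at least $29/30$. On that event,

$$
\sum_bX_b(\hat\theta)\le(B+1)N\log2+\log30. \tag{B1}
$$

Choose a net of $\Theta_W$ that approximates every row within $1/(NT)$ in $\ell_1$ norm. It can be taken with at most $(3NWT)^{N(N+1)}$ points. Replacing $\hat\theta$ by a nearby net point $\tilde\theta$ changes the left side of (B1) by at most $2$, and changes $\mathcal R$ by at most $2/(NT)$.

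Let $\mathcal G_b$ contain all spins and missing positions before block $b$, and let $P_b$ be the law of $s_b$ given $\mathcal G_b$. This is the law of a record of $\theta$ with some initial law, so $P_b\le2^NL_\theta$. Consequently

$$
\mathbb E[X_b(\theta')\mid\mathcal G_b]\ge\mathrm{KL}(P_b\|L_{\theta'})-N\log2. \tag{B2}
$$

Apply Azuma's inequality and a union bound over the net. With probability at least $29/30$, at every net point, both $\sum_bX_b$ and $N\sum_bY_b$ differ from the sums of their conditional means by at most

$$
CNW\sqrt{\ell T\,N^2\log(NWT)}\le CT\xi .
$$

Together with (B1) and (B2), this gives $T^{-1}\sum_b\mathrm{KL}(P_b\|L_{\tilde\theta})\le C\xi$. Proposition 2, applied in each block, and concavity then give

$$
\mathcal R(\tilde\theta)\le\frac1T\sum_bY_b(\tilde\theta)\le CWe^{288\kappa}\xi^{1/4}+\frac{8W}\ell+C\xi .
$$

The last two terms are at most $CW\xi^{1/4}$. ∎

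## APPENDIX C: ANALYSIS OF THE TWO NETWORKS

### 1. The pads

We prove Lemma 2 by choosing the weights independently and uniformly, as in subset-sum hashing [15]. Put $\lambda=\lceil\log N\rceil$. By the Chernoff bound, fewer than $\lambda$ coins are concealed with probability at most $N^{-1/4}$.

Otherwise, let $f$ be the law of the weighted sum of the first $\lambda$ concealed coins. The law $f_V$ is a convolution of $f$ with a probability measure, so it suffices to bound $\|f-f(\cdot-1)\|$. For two independent draws $z,z'$ of these coins, put $Z=\sum_jw_j(z_j-z_j')$. Then

$$
\|f-f(\cdot-1)\|_2^2=2\,\mathbb P(Z=0)-2\,\mathbb P(Z=1).
$$

Suppose that $z$ and $z'$ differ in at least two places. Averaged over the weights, the law of $Z$ is then a convolution containing two uniform laws on $R$ consecutive integers. Its neighbouring values differ by at most $R^{-2}$. The remaining case has probability $(\lambda+1)2^{-\lambda}\le R^{-2}$.

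The squared norm therefore has mean at most $4R^{-2}$. The support has at most $\lambda R+2$ points, so the average of $\mathbb E\|f_V-f_V(\cdot-1)\|$ over the weights is at most

$$
2\sqrt{\lambda R+2}/R+2N^{-1/4}\le\delta .
$$

Some choice of weights attains this bound. ∎

At least one chosen weight is odd, since otherwise the norm would equal $2$. Hence $M\bmod2$ is exactly uniform.

Define the *view* of a register pad with payload $v$ to be $(V,M\pm v)$, with the sign that $v$ carries in the input. Define the view of a source pad to be $(V,\lfloor M/2\rfloor)$. In both cases, Lemma 2 shows that the laws of the view given payload $0$ and given payload $1$ are within total variation distance $\delta$.

The view can therefore be generated as in [11]. With probability $1-\delta$ it is drawn from a law that does not depend on the payload. With probability $\delta$ it is drawn from a law that does, and we then say that the payload *leaks*.

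### 2. The stationary state

Let $\mathbb I_\omega$ be the following ideal process. The shares start uniformly among the strings of parity $\omega$ and follow (5) with $e=0$. Every gate takes its intended value, computed as if no register overflowed. We show that the stationary trajectory of $\theta_\omega$ on $[0,T)$ can be coupled to $\mathbb I_\omega$ so that they agree, and all contents are as intended, with probability $1-o(1)$.

Run the stationary chain from time $t_0=-N^2$. Call the run *good* if, up to time $T$, no gate errs and the total pad value of every register and source has modulus at most $\Lambda_0$. By Hoeffding's inequality, the run fails to be good with probability at most

$$
(T+N^2+1)\,N\big(e^{-2N}+2e^{-N^{1/4}/2}\big)=o(1),
$$

because $\log T\le N^{1/100}\log N$.

In a good run, the $r_i$ are bits from time $t_0+1$ on. Whatever the initial configuration, (4) shows that $a_i(t_0+1)$ is within $\Lambda_0$ of $\mathrm{clip}_{20\Lambda_0}(v_i(t_0))$. It also shows that $2c_i(t_0+1)$ is within $2\Lambda_0+1$ of the same number. Hence $|x_i(t_0+1)|\le3\Lambda_0+1$. These registers never overflow again, so the shares are bits from time $t_0+2$ on, and (5) holds for $t\ge t_0+2$.

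Consider now the recursion (5), driven by the same coins and started from $x(t_0+2)\bmod2$, $e(t_0+2)$ and $e(t_0+3)$. These initial values are independent of the source bits used by the recursion. The string $(r_i\oplus r_{i-1})_i$ is uniform among even strings. So each new $x(t)$ is uniform in its parity class, given the earlier ones.

If $\pi(t)$ denotes that parity, then $(\pi(t),e(t),e(t+1))$ is a Markov chain for $t\ge t_0+3$. Its transitions are

$$
(\pi,e,e')\longrightarrow(\pi\oplus e,e',e''),\qquad\mathbb P(e''=1)=\gamma\,\mathbf 1\{\pi\ne\omega\}.
$$

The state $(\omega,0,0)$ is absorbing. From any state it is reached by two silent steps, followed if necessary by one alarm and two more silent steps. This has probability at least $\gamma/16\ge1/(16N)$. Absorption thus occurs by time $-10$ with probability $1-e^{-cN}$. Conditionally on it, the recursion on $[0,T)$ has the law $\mathbb I_\omega$, which gives the coupling.

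### 3. The two records are indistinguishable

Under $\mathbb I_\omega$ the alarm is silent, the outputs are delayed copies of $b$, and the gates of the registers and sources are functions of the views. The record is therefore a function, the same for both values of $\omega$, of the views, the coins outside the pads, and the missing positions outside the pads. Given the variables $x,r,b$, the views are independent. We generate them with independent leaks, each of probability $\delta$.

Consider the cylindrical grid with vertices $(i,t)$, where $i\in\mathbb Z_n$ and $-2\le t\le T$. Label the edge from $(i,t-1)$ to $(i,t)$ by $x_i(t)$, and the edge from $(i,t)$ to $(i+1,t)$ by $r_i(t)$. Attach the edges $x_i(-2)$ to one bottom vertex and the edges $x_i(T+1)$ to one top vertex. The resulting graph is planar.

By (5), the labels around each grid vertex sum to zero modulo $2$. Under $\mathbb I_\omega$ the labelling is uniform among those that satisfy these constraints and have $\bigoplus_ix_i(-2)=\omega$.

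Call an edge *exposed* if its label enters a payload that leaks. Suppose that a simple path of unexposed edges joins the bottom to the top. Flipping the labels along it is a bijection between the labellings with $\omega=0$ and those with $\omega=1$, and it preserves every leaked payload. Conditionally on such a pattern of leaks, the two records have the same law.

If there is no such path, the exposed edges contain a minimal cut, which is a simple cycle in the dual graph. It crosses all $n$ columns, so its length is some $l\ge n$. There are at most $n(T+4)4^l$ cycles of length $l$.

Each label enters at most $CS$ payloads, and each payload involves at most $3d$ labels. To expose $l$ given edges, at least $j=\lceil l/(3d)\rceil$ payloads must leak, out of at most $CSl$. This has probability at most

$$
\binom{CSl}{j}\delta^j\le(3eCSd\,\delta)^j\le N^{-j/40}\le N^{-l/(120d)} .
$$

The bound on $d$ gives $4\le N^{1/(600d)}$. Hence an exposed cut exists with probability at most

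$$
n(T+4)\sum_{l\ge n}N^{-l/(150d)}\le4n\,N^{-n/(600d)}=o(1),
$$

where we used $T\le N^{n/(200d)}$ and $n\ge2000d$. Together with the coupling, this proves part (i) of Theorem 2.

### 4. No estimate fits both models

Under $\mathbb I_\omega$, the event $\varphi(t)=0$ has probability $\gamma/2$ and is determined by $x(t-2)$ and $b(t-2)$. We claim that

$$
\bar y=\mathbb E[y(t)\mid\varphi(t)=0]
$$

does not depend on $\omega$. We check this for each kind of spin.

- Coins, copies, source gates and outputs at time $t$ are functions of coins independent of that event. The alarm is silent.
- On that event, the gates of the register $\varphi$ depend only on their pads.
- Any other register gate depends on its pads, on $r(t-1)$ and $b(t-1)$, and on at most $d<n$ shares of $x(t-1)$. These shares are uniform and independent of $x(t-2)$, whatever the parity.

Let $\mathcal Z$ be the set of times in $[0,T)$ at which $\varphi=0$. Under $\mathbb I_\omega$, the configuration $y(t)$ is a function of $x(t-2)$ and of the coins at times $t-3,\dots,t$. It is therefore independent of the process up to time $t-5$. Chebyshev's inequality and a union bound give

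$$
|\mathcal Z|\ge\frac{\gamma T}4,\qquad\max_j\Big|\frac1{|\mathcal Z|}\sum_{t\in\mathcal Z}y_j(t)-\bar y_j\Big|\le\frac1{10N^3}, \tag{C1}
$$

except with probability $O(N^7/(\gamma^2T))=O(1/N)$. By the coupling, (C1) also holds for the true chain with probability $1-o(1)$.

For $t\in\mathcal Z$, each output takes the spin value $\varsigma=(-1)^\omega$ at the next step, with probability at least $1-e^{-2N}$. If an estimate assigns the field $\hat g_i$ to output $i$, the divergence for that spin is at least

$$
(1-e^{-2N})\,\psi\big(\varsigma\hat g_i(y(t))\big)-o(1),\qquad\psi(u)=\log(1+e^{-2u}).
$$

Suppose that $\varsigma\hat g_i(\bar y)\le0$. The function $\psi$ is convex and decreasing, and $\hat g_i$ is affine with coefficient norm at most $N^3$. By (C1) and Jensen's inequality, the average of this divergence over $\mathcal Z$ is at least $\psi(0.1)-o(1)>1/2$.

For any estimate there is a value $\omega^*$ such that $(-1)^{\omega^*}\hat g_i(\bar y)\le0$ for at least half of the outputs. Since $\bar y$ is common to the two models, $\omega^*$ can be chosen as a function of the estimate alone. By part (i), for one of the two values of $\omega$ we have $\omega^*=\omega$ with probability at least $1/2-o(1)$ under $\theta_\omega$. When this happens and (C1) holds,

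$$
\mathcal R\ge\frac18\cdot\frac\gamma4\cdot\frac12=\frac\gamma{64}.
$$

This proves part (ii) of Theorem 2. ∎
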